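# A Short Proof of the Universality of Bayesian Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2007) bounds the Kullback-Leibler loss of Bayesian predictions by a resolvability index, for a fixed parameter, for model averaging and for a parameter that shifts over time. We derive all these bounds from one inequality, valid on an arbitrary set of dates. Its proof keeps one term of each posterior update and applies Jensen's inequality. The extension to general loss functions then follows from Hölder's inequality, without truncation and with a faster rate. Some of the original statements need a qualification, and examples show that each of them is false without one.

**Key Words:** Bayesian prediction, mixing past posteriors, resolvability index, universal prediction.

**JEL Classification:** C11, C44, C53.

## 1 Introduction

A forecaster rarely knows which model generates the data, or whether the same model will apply next period. It is therefore useful to have predictions that do almost as well as the true model, uniformly over a reference class. Such predictions are called universal.

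The main result of Sancetta (2007), henceforth [S], is a finite sample bound which implies that Bayesian predictions are universal. It comes in five versions. Theorems 1 and 3 of [S] concern a constant parameter and rest on a classical argument (e.g. Barron, 1998). Theorems 4, 5 and 6 let the parameter shift, and their proofs take up most of the appendix of that paper. Theorems 2 and 7 pass from the Kullback-Leibler divergence to other losses. All numbering and all comments here refer to the 2007 text, not to the later journal version (Sancetta, 2012).

Our goal is to prove the bounds for a shifting parameter with hardly more effort than the constant case requires. The dates on which one regime is active can be treated as a single sample, however scattered they are. The classical argument applies to this sample at the cost of one mixing weight per date. Earlier treatments use a relative entropy potential on the parameter space (Bousquet and Warmuth, 2002, and [S]) or an enlarged Bayesian model (Koolen et al., 2012). Neither is needed.

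We recover Theorems 1 and 3 of [S], and the bound in its Theorem 4, exactly as printed. We recover the printed bounds in its Theorems 5 and 6 for all sample sizes above a threshold that depends only on the two tuning constants. Below the threshold those bounds can be false, and we prove them for every sample size with one term corrected. Theorems 2 and 7 are obtained with a better rate, under the hypotheses that their original proofs use.

After fixing notation, we state the results in Section 2 and relate each to earlier work. Section 3 contains the counterexamples. All proofs are given in the appendix.

### 1.1 Background and Notation

The observations $Z_1,Z_2,\dots$ have law $P$, with expectation $\mathbb E$. Given the past, $Z_t$ has density $p_t$ with respect to a sigma finite measure $\mu$. The model $P_\theta$, $\theta\in\Theta$, has conditional densities $p_{\theta,t}$, jointly measurable in the parameter, the past and the current value. The prior $w$ is a probability measure on the measurable space $\Theta$.

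For each $t\ge0$, let $\lambda_t(0),\dots,\lambda_t(t)$ be fixed non-negative weights adding to one. Starting from $w_0=w_0'=w$, the prediction $P_w$ has conditional densities $p_{w,t}(z):=\int p_{\theta,t}(z)\,w_{t-1}(d\theta)$, where

$$
p_{w,t}(Z_t)\,w_t'(d\theta)=p_{\theta,t}(Z_t)\,w_{t-1}(d\theta),
\qquad
w_t=\sum_{j=0}^t\lambda_t(j)\,w_j'. \tag{1}
$$

The first equation is Bayes rule and the second mixes past posteriors. Ordinary Bayesian prediction is the case $\lambda_t(t)=1$. If $p_{w,t}(Z_t)$ is zero or infinite, set $w_t':=w$. Then (1) still holds in the former case, and the latter has probability zero.

For $Q$ with conditional densities $q_t$ and a finite set of dates $A$, write

$$
D_A(P\|Q):=\sum_{t\in A}\int p_t\ln\frac{p_t}{q_t}\,d\mu ,
$$

and write $D_{1,T}$ when $A=\{1,\dots,T\}$. The prediction is *universal* for a class of laws if $\mathbb ED_{1,T}(P\|P_w)/T\to0$ uniformly over $P$ in the class.

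### 1.2 The Resolvability Index

Define

$$
B_T(\theta,\delta):=\{\theta':\mathbb ED_{1,T}(P\|P_{\theta'})\le\mathbb ED_{1,T}(P\|P_\theta)+\delta\}, \tag{2}
$$

$$
R_T(\theta):=\inf_{\delta>0}\{\delta-\ln w(B_T(\theta,\delta))\}.
$$

When $P=P_\theta$, these are the information neighborhood and the unstandardized resolvability index of [S].

## 2 Universality Results

### 2.1 A Bound on an Arbitrary Set of Dates

For $t\in A$, let $t^-$ be the preceding date in $A$, with $t^-:=0$ if there is none.

**Theorem 1** *For any law $P$, any finite non-empty set of dates $A$ and any measurable $B\subseteq\Theta$ with $w(B)>0$,*

$$
\mathbb ED_A(P\|P_w)\le\sup_{\theta\in B}\mathbb ED_A(P\|P_\theta)-\ln w(B)-\sum_{t\in A}\ln\lambda_{t-1}(t^-).
$$

The proof joins two old ideas. Bounding a weight from below along a chosen path is the method of Herbster and Warmuth (1998). Restricting the prior to $B$ before using Jensen's inequality is the usual resolvability argument (Barron, 1998).

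### 2.2 Universality of Probability Forecasts and Model Averaging

**Corollary 1** *Ordinary Bayesian prediction satisfies, for any $P$ and $\theta$,*

$$
\mathbb ED_{1,T}(P\|P_w)\le\mathbb ED_{1,T}(P\|P_\theta)+R_T(\theta).
$$

*In particular it is universal for $\{P_\theta:\theta\in\Theta\}$ if $\sup_\theta R_T(\theta)=o(T)$, each index being computed under $P=P_\theta$.*

*If models $\Theta_k$ with priors $w^{(k)}$ are averaged with prior probabilities $m(k)$, and $P=P_\theta$ with $\theta\in\Theta_k$, the bound holds with right hand side $R_T(\theta)-\ln m(k)$, the index being computed from $w^{(k)}$.*

This contains Theorems 1 and 3 of [S]. In this case our argument reduces to the classical one, and we claim no simplification of it.

### 2.3 Universality over Time Varying Reference Classes

Fix $0=T_0<T_1<\dots<T_S=T$ and let $\mathcal T_s:=\{T_{s-1}+1,\dots,T_s\}$. Suppose that $p_t=p_{\theta_s,t}$ for $t\in\mathcal T_s$, where $\theta_1,\dots,\theta_S$ belong to a set $\{\tilde\theta_1,\dots,\tilde\theta_V\}$ of $V\le S$ regimes. With $B_s(\delta):=\{\theta:\mathbb ED_{\mathcal T_s}(P\|P_\theta)\le\delta\}$, define

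$$
R^{\rm seg}:=\sum_{s=1}^S\inf_{\delta>0}\{\delta-\ln w(B_s(\delta))\},
$$

$$
R^{\rm reg}:=\inf_{\delta_1,\dots,\delta_S>0}\Big\{\sum_{s=1}^S\delta_s-\sum_{v=1}^V\ln w\Big(\bigcap_{s:\,\theta_s=\tilde\theta_v}B_s(\delta_s)\Big)\Big\}.
$$

Let $\lambda\in(0,1)$, $\alpha\ge0$ and $x_t:=\lambda t^{-\alpha}$. The updates (11), (12) and (14) of [S] have $\lambda_t(t)=1-x_t$ for $t\ge1$. For $j<t$ they are, respectively,

$$
\text{(a) }\ \lambda_t(j)=x_t\,1\{j=0\},\qquad
\text{(b) }\ \lambda_t(j)=\frac{x_t}{t},\qquad
\text{(c) }\ \lambda_t(j)=\frac{x_t}{a_t(1+t-j)^2},
$$

where $a_t:=\sum_{i=2}^{t+1}i^{-2}<1$. Finally, put

$$
H(n):=\frac{2\lambda}{\sqrt{1-\lambda^2n^{-2\alpha}}}\Big(n^{-\alpha}+\int_n^Tu^{-\alpha}du\Big).
$$

**Theorem 2** *For any segments and parameters,*

$$
\mathbb ED_{1,T}(P\|P_w)\le H(1)+S\ln\frac1\lambda+\alpha S\ln T+
\begin{cases}
R^{\rm seg}&\text{under (a)},\\[2pt]
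R^{\rm reg}+S\ln T&\text{under (b)},\\[2pt]
R^{\rm reg}+2S\ln\dfrac{V(T-1)}{S-1}&\text{under (c), }S\ge2.
\end{cases}
$$

*Hence the prediction is universal if $\alpha>0$, $S\ln T=o(T)$ and the relevant index is $o(T)$ uniformly over segments and parameters.*

*Moreover, $H(1)$ can be replaced by $H(S)$ for all $T\ge T^*$, where $T^*$ depends only on $\alpha$ and $\lambda$. (If $\alpha=0$, this last claim presumes that each shift changes the parameter, and then $T^*=1$.)*

**Remark 1** *Case (a) with $H(1)$ is Theorem 4 of [S]. Cases (b) and (c) with $H(S)$ are its Theorems 5 and 6. Section 3.1 shows that the restriction $T\ge T^*$ cannot be removed.*

Mixing past posteriors is due to Bousquet and Warmuth (2002). Following them, [S] attaches a comparison measure to each regime, tracks its relative entropy to the successive posteriors, and telescopes within and then across segments. Update (a) receives a separate proof. For finite $\Theta$ and related updates, Cesa-Bianchi et al. (2012) streamline the potential argument, and Robinson and Herbster (2021) sharpen the bounds. Koolen et al. (2012) instead show that mixing past posteriors coincides with Bayesian prediction over $|\Theta|2^T$ specialists, each a parameter paired with a set of dates on which it is awake.

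The formulation closest to ours is that of Koolen and van Erven (2010, Theorem 1). They write the Bousquet-Warmuth bound in terms of the predecessor of each date within a partition, and extend it to experts that are hidden Markov models. We borrow their bookkeeping. For finite $\Theta$, their statement is the product of inequality (3) below over the cells of a partition. What we offer is the short route: (3) is read directly from (1), for any $\Theta$ and any weights, and the three cases of Theorem 2 follow together by substituting the weights.

### 2.4 Arbitrary Loss Functions and Misspecification

Let $\mathcal L(z,f)\ge0$ be a loss function. As in [S], let $f_t(P)$ and $f_t(w)$ be measurable minimizers of $\int\mathcal L(\cdot,f)p_t\,d\mu$ and $\int\mathcal L(\cdot,f)p_{w,t}\,d\mu$ over a given set of predictions.

**Condition 1** *There are $r>1$ and $C<\infty$ such that*

$$
\frac1T\sum_{t=1}^T\mathbb E\int\big[\mathcal L(\cdot,f_t(w))^rp_t+\mathcal L(\cdot,f_t(P))^rp_{w,t}\big]d\mu\le C.
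$$

**Theorem 3** *Under Condition 1, with $\gamma:=\min\{1/2,\,1-1/r\}$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal L(Z_t,f_t(w))-\mathcal L(Z_t,f_t(P))\big]\le2C^{1/r}\left(\frac{\mathbb ED_{1,T}(P\|P_w)}{T}\right)^{\gamma}.
$$

**Remark 2** *Suppose that $C$ does not depend on $T$ or on the true parameter. Inserting Corollary 1 gives Theorem 2 of [S] when $P=P_\theta$, and its Theorem 7, with the neighborhoods (2), for general $P$. Indeed $\gamma>(r-1)/(2r)$, so that $d^\gamma=o(d^{(r-1)/(2r)})$ as $d\to0$. One may equally insert Theorem 2 above.*

Merhav and Feder (1998) treat bounded losses by Pinsker's inequality, and [S] adds a truncation argument. We avoid truncation by using an inequality of Samson (2000, Lemma 2; see also Sason and Verdú, 2016), whose short proof is included.

## 3 Discussion

### 3.1 Remarks on Theorem 2

Theorems 5 and 6 of [S] assert the bound with $H(S)$ for every $T$. The step after equation (23) there treats $-\ln(1-x_t)$ as increasing in $t$, whereas it is decreasing. The conclusion itself can fail.

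**Example 1** *Fix $\alpha>0$ and $T\ge3$. Let $w$ be uniform on $\Theta=\{1,\dots,N\}$, let $Z_t=\theta$ under $P_\theta$, and take $\lambda=1-1/N$. Suppose the parameter equals $1$ up to date $T-1$ and $2$ at date $T$. Then $S=V=2$ and $R^{\rm reg}=2\ln N$, so the bounds with $H(2)$ equal $2\ln N+O(1)$ as $N\to\infty$. However, under (b) or (c),*

$$
p_{w,1}(Z_1)=\frac1N,\qquad p_{w,2}(Z_2)=1-\lambda+\frac\lambda N\le\frac2N,\qquad p_{w,T}(Z_T)\le\frac1N,
$$

*so the loss is at least $3\ln N-\ln2$.*

The same model shows that $\alpha>0$ cannot be dropped from the universality claim. With $\alpha=0$, $N=2$, no shifts and update (a), we have $p_{w,t}(Z_t)=1-\lambda/2$ for every $t\ge2$, and the loss grows linearly.

### 3.2 Remarks on Condition 1

Condition 2 of [S] asks only that the moments be finite for each $t$ and $\theta$, but the proof there uses a uniform bound. Finiteness alone is not enough.

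**Example 2** *Let $Z_t=(t,Y_t)$ with $Y_t$ iid Bernoulli$(\theta)$, and let $w$ be uniform on $\{1/3,2/3\}$, so that $R_T(\theta)\le\ln2$. Take $\mathcal L((t,y),f)=c_t(y-f)^2$ for $f\in[0,1]$. Whatever $c_t>0$ is, $f_t(w)$ is the posterior mean, which exceeds $1/3$. Under $\theta=1/3$, choose $1/c_t=\mathbb E(f_t(w)-1/3)^2$. All moments are finite, but the expected excess loss equals one at every date.*

### 3.3 Remarks on Misspecification

Theorem 7 of [S] is stated with neighborhoods computed under $P_\theta$, whereas step (24) of its proof needs them under $P$, as in (2). The distinction matters.

**Example 3** *Let $\Theta=(0,1/2]$ and let $w$ be the point mass at $1/2$. Under $P_\theta$, $Z_1$ is Bernoulli$(\theta)$. Later observations are iid Bernoulli$(1/3)$, except that they all equal one if $\theta<1/2$ and $Z_1=1$. Let $P$ produce only ones. For $\theta=1/T$ with $T\geq3$, we have $\mathbb ED_{1,T}(P\|P_\theta)=\ln T$, and the $P_\theta$-expectation of $D_{1,T}(P_\theta\|P_{1/2})$ is at most $\ln2+\ln3$. Neighborhoods computed under $P_\theta$ would thus imply a vanishing average excess loss. Yet under zero-one loss the Bayesian prediction is wrong at every $t\ge2$.*

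## A Appendix: Proofs

**Proof.** [Theorem 1] Keeping only the term $j=t^-$ of $w_{t-1}$ in (1) gives, for $t\in A$,

$$
p_{w,t}(Z_t)\,w_t'(d\theta)\ge\lambda_{t-1}(t^-)\,p_{\theta,t}(Z_t)\,w'_{t^-}(d\theta).
$$

Apply this repeatedly, from the last date of $A$ back to $w_0'=w$, and integrate over $B$. Since $w'_{\max A}(B)\le1$,

$$
\prod_{t\in A}p_{w,t}(Z_t)\ge\pi\int_B\prod_{t\in A}p_{\theta,t}(Z_t)\,w(d\theta),
\qquad\pi:=\prod_{t\in A}\lambda_{t-1}(t^-). \tag{3}
$$

We may assume that the bound to be proved is finite. Divide (3) by $\prod_{t\in A}p_t(Z_t)$, which is a.s. positive and finite, and take $-\ln$. By Jensen's inequality,

$$
\sum_{t\in A}\ln\frac{p_t(Z_t)}{p_{w,t}(Z_t)}\le\int_B\sum_{t\in A}\ln\frac{p_t(Z_t)}{p_{\theta,t}(Z_t)}\,\frac{w(d\theta)}{w(B)}-\ln w(B)-\ln\pi .
$$

Now take expectations. Fubini's theorem applies because, by $\ln y\le y$, the negative part of each log ratio has expectation at most one. ■

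**Proof.** [Corollary 1] Take $A=\{1,\dots,T\}$ and $B=B_T(\theta,\delta)$ in Theorem 1. Every weight $\lambda_{t-1}(t^-)$ equals one, and it remains to minimize over $\delta$. Model averaging is ordinary Bayesian prediction on the disjoint union of the $\Theta_k$, with a prior that gives mass $m(k)w^{(k)}(B)$ to $B\subseteq\Theta_k$. ■

**Proof.** [Theorem 2] Partition the dates into groups: by segment under (a), and by regime under (b) and (c). Apply Theorem 1 to each group, with $B$ the intersection of the sets $B_s(\delta_s)$ over its segments. Adding up and minimizing over the $\delta_s$ gives $R^{\rm seg}$ or $R^{\rm reg}$, plus

$$
-\sum_{t=1}^{T-1}\ln\lambda_t\big((t+1)^-\big), \tag{4}
$$

where predecessors are taken within groups and we have used $\lambda_0(0)=1$.

Let $J\subseteq\{T_1,\dots,T_{S-1}\}$ be the set of $t$ such that $t$ and $t+1$ lie in different groups, and let $g_t:=t-t^-\ge1$. A date $t\notin J$ contributes $-\ln(1-x_t)$ to (4). A date $t\in J$ contributes at most $-\ln x_t+e_t$, where $e_t$ is $0$, $\ln T$ or $2\ln g_{t+1}$ under (a), (b) or (c), respectively. As $-\ln x_t$ and $e_t$ are non-negative, (4) is at most $K+\sum_{s<S}e_{T_s}$, where

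$$
K:=-\sum_{t<T,\ t\notin J}\ln(1-x_t)-\sum_{s=1}^{S-1}\ln x_{T_s}. \tag{5}
$$

The number $K$ is bounded in Lemma 1 below. The sum of the $e_{T_s}$ needs comment only under (c). The gaps $g_t$ in a group add up to its last date. There are at most $V$ groups, only one of them ends at $T$, and $g_1=1$. Hence $\sum_{t=2}^Tg_t\le V(T-1)$, and by concavity

$$
\sum_{s=1}^{S-1}2\ln g_{T_s+1}\le2(S-1)\ln\frac{V(T-1)}{S-1}.
$$

This proves the bounds. Universality follows because $H(1)=o(T)$ for $\alpha>0$, and $V/(S-1)\le2$ under (c). ■

**Proof.** [Theorem 3] We may assume $d:=\mathbb ED_{1,T}(P\|P_w)/T<\infty$. Suppressing $t$, write

$$
p=p_t,\qquad q=p_{w,t},\qquad M=\max\{p,q\},\qquad u=|p-q|/M\in[0,1],
$$

with $0/0:=0$. Let $a=\mathcal L(\cdot,f_t(w))$ and $b=\mathcal L(\cdot,f_t(P))$. Let $h$ equal $a$ where $p\ge q$, and $b$ elsewhere. Optimality gives $\int bp\,d\mu\le\int ap\,d\mu$ and $\int aq\,d\mu\le\int bq\,d\mu$, so all four integrals are a.s. finite by Condition 1. Since $a,b\ge0$,

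$$
\int(a-b)p\,d\mu\le\int(a-b)(p-q)\,d\mu\le\int huM\,d\mu. \tag{6}
$$

For $q>0$, the function $y\mapsto y\ln(y/q)-y+q$ and its derivative vanish at $q$, and its second derivative is at least $1/M$ between $p$ and $q$. Hence

$$
p\ln(p/q)-p+q\ge u^2M/2, \tag{7}
$$

which also holds trivially for $q=0$.

Write $\langle\phi\rangle:=T^{-1}\sum_t\mathbb E\int\phi M\,d\mu$. Then $\langle h^r\rangle\le C$ by Condition 1, $\langle u^2\rangle\le2d$ by (7), and $\langle1\rangle\le2$. By (6), the average excess loss is at most $\langle hu\rangle$. Using $u\le u^{2\gamma}$ and Hölder's inequality,

$$
\langle hu\rangle\le\langle h^r\rangle^{1/r}\langle u^2\rangle^\gamma\langle1\rangle^{1-1/r-\gamma}\le2C^{1/r}d^\gamma .\qquad■
$$

### A.1 Technical Lemma

The lemma only converts the explicit number (5) into the constants used in [S].

**Lemma 1** *For every $T$, $K\le H(1)+S\ln(T^\alpha/\lambda)$. The same holds with $H(S)$ in place of $H(1)$ if $\alpha>0$ and $T\ge T^*(\alpha,\lambda)$, or if $\alpha=0$ and $|J|=S-1$.*

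**Proof.** [Lemma 1] Let $L:=-\sum_{t<T,\,t\notin J}\ln(1-x_t)$. On $[0,1)$ we have $-\ln(1-x)\le2x/\sqrt{1-x^2}$, since both sides vanish at zero and their derivatives satisfy $(1-x)^{-1}\le2(1-x^2)^{-3/2}$. Therefore

$$
L\le\frac{2\lambda}{\sqrt{1-\lambda^2}}\sum_{t<T,\ t\notin J}t^{-\alpha}\le H(1).
$$

Together with $-\ln x_{T_s}\le\ln(T^\alpha/\lambda)$, this gives the first claim. If $\alpha=0$ and $|J|=S-1$, the sum has $T-S$ terms, so $L\le H(S)$.

Now let $\alpha>0$. Since $\ln(T/T_s)\ge1-T_s/T\ge(S-s)/T$,

$$
K\le L+S\ln(T^\alpha/\lambda)-\alpha\ln T-\frac{\alpha S(S-1)}{2T}.
$$

It suffices to show that, for large $T$ and uniformly in $S$ and $J$, $L$ is at most one of the three quantities $\alpha\ln T$, $H(S)$ and $\alpha S(S-1)/(2T)$. The error terms below depend only on $\alpha$ and $\lambda$.

If $\alpha\ge1$, then $L\le-\sum_{t<T}\ln(1-\lambda/t)=\lambda\ln T+O(1)$, which is eventually below $\alpha\ln T$.

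If $0<\alpha<1$, then $L\le(1+o(1))G$ with $G:=\lambda T^{1-\alpha}/(1-\alpha)$. When $(S/T)^{1-\alpha}\le1/4$, we have $H(S)\ge3G/2$. Otherwise $S>4^{-1/(1-\alpha)}T$, so $\alpha S(S-1)/(2T)$ grows linearly in $T$, while $G=o(T)$. ■
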